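# Stable cooperative equilibria of generic trust games with reputation are the locally optimal contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers in an online marketplace discipline sellers by avoiding those with poor reputations. No buyer aims to provide this discipline, so it is unclear whether selfish imitation supplies the right amount of it. We study the trust game with any finite number of fixed seller qualities and any finite irreducible reputation system that is updated only at sales. Sellers' qualities and buyers' responses to each score follow replicator dynamics. For generic parameters, we prove that the asymptotically stable cooperative equilibria correspond exactly to the local solutions of a contract problem: choose the buyers' behavior to maximize the sellers' profit while deterring cheating. Stable trust therefore exists whenever a planner who controlled all buyers could deter cheating. Each stable cooperative equilibrium contains exactly one honest quality, and Lagrange multipliers give the frequencies of the cheaters. If buyers instead play best replies, every honest quality is enforceable, and no two honest qualities are mutually uninvadable, the optimal contract is reached from every interior state in which a blind purchase is profitable. Finally, in every generic finite two-role game with sufficiently accurate ratings, a state near the Stackelberg outcome is asymptotically stable, provided that better treatment makes a score refresh faster.

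## Introduction

A buyer who pays in advance relies on the seller to deliver acceptable quality. The prospect of losing future customers can make it profitable for the seller to do so [1]. Economic theory describes the best use of this threat. Grossman and Hart characterized the cheapest incentive scheme that implements a given action [2]. Fudenberg and Levine bounded the payoff of a patient player facing short-lived opponents by means of linear programs [3]. Dellarocas showed, in a model of online trade, that displaying a single recent rating does as well as displaying a longer record [4]. These results do not say whether a population of imitators would maintain the required behavior.

There is a reason to expect that it would not. Bagwell observed that the slightest noise in observing a committed player removes the value of commitment from all pure equilibria [5]. If every seller is honest, a bad rating must be an error, and buyers ignore it. Mixed equilibria can restore the value of commitment [6]. However, only strict equilibria are asymptotically stable under the multipopulation replicator dynamics of a finite game [7], and most of the dynamics examined for Bagwell's example fail to single out the commitment outcome [8].

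Masuda and Nakamura found an exception [9]. In their trust game, which has two types of sellers and two scores, a reputation changes only when a sale occurs. Payoffs are then nonlinear in the frequencies, and a mixed cooperative equilibrium is asymptotically stable. The closest later models also have two qualities and two scores. Che, Kim, and Zhong studied how trade affects the meaning of ratings when quality changes exogenously [10]. Chiba-Okabe and Plotkin combined evolving sellers with best-replying buyers and signals that do not depend on trade [11].

Is the stability found in [9] peculiar to two types and two scores? Which qualities survive when many compete? How much is lost because buyers imitate instead of following a designed scheme?

We answer these questions for generic trust games with sellers of fixed quality and scores updated at sales. Our main result, Proposition 2, gives the number of unstable directions of every Nash equilibrium and identifies the stable cooperative equilibria with the locally optimal contracts. Proposition 3 gives a global version for best-replying buyers, under a condition on pairs of honest types. Proposition 4 admits strategic sellers when the score is the latest rating. Proposition 5 shows that, for small rating errors and suitably ordered update rates, the same mechanism stabilizes commitment in generic asymmetric games.

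## Model

### Trust game

Infinite populations of buyers and sellers are matched at random in each round. There are $N$ types of sellers, each supplying one quality. A sale by type $i$ gives $u_i>0$ to the seller and $v_i\ne0$ to the buyer. Both receive 0 if there is no sale. Type $i$ is *honest* if $v_i>0$ and a *cheater* if $v_i<0$. We assume that an honest type exists and that the type with the largest $u_i$ is a cheater.

Let $x_i$ be the frequency of type $i$. The expected gain from a blind purchase is

$$m(x)=\sum_i v_ix_i .$$

### Reputation systems

Each seller has one of finitely many records. Each record displays a score $s\in\{1,\dots,n\}$, and every score is displayed by some record. The record changes only at a sale, according to an irreducible Markov chain that depends on the seller's type. This covers noisy star ratings, averages of recent ratings, and badges based on hidden counters.

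Let $Q_{is}>0$ be the stationary probability of score $s$ for type $i$ when time is counted in sales. Every positive stochastic matrix $Q$ arises from a *last-rating system*, in which each sale replaces the score by an independent rating drawn from row $i$ of $Q$.

### Strategies

A buyer's strategy specifies whether to buy at each score. The decision is reversed by mistake with probability $\epsilon\in(0,1/2)$. A seller with score $s$ therefore makes a sale with some probability $b_s\in[\epsilon,1-\epsilon]$. We describe the buyers' aggregate *policy* by the mean waiting times $w_s=1/b_s$. The set of policies is

$$W=[w_-,w_+]^n,\qquad w_-=\frac1{1-\epsilon},\quad w_+=\frac1\epsilon .$$

As in [9], reputations equilibrate much faster than strategies change.

## Results

### Payoffs

Put $C_{is}=Q_{is}/u_i$.

**Proposition 1:** The long-run payoff per round of a seller of type $i$ is

$$P_i(w)=\frac1{(Cw)_i}. \tag{1}$$

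A buyer who buys with probability $\sigma_s$ at score $s$ earns $\sum_s\sigma_sw_sh_s$, where

$$h_s(x,w)=\sum_i v_ix_iP_i(w)C_{is}. \tag{2}$$

### Proof of Proposition 1

A seller waits $w_s$ rounds on average for a sale while displaying score $s$. The fraction of rounds that type $i$ spends at $s$ is therefore $Q_{is}w_s/(Qw)_i=w_sC_{is}/(Cw)_i$. Multiplying by $u_ib_s$ and summing over $s$ gives Eq. (1). Multiplying by $x_iv_i\sigma_s$ and summing over $i$ and $s$ gives the buyer's payoff. ∎

### Nash equilibria and contracts

Sellers imitate successful qualities, and buyers imitate successful responses to each score:

$$\dot x_i=x_i\Big(P_i-\sum_lx_lP_l\Big),\qquad
\dot b_s=\alpha_s(b_s-\epsilon)(1-\epsilon-b_s)\,w_sh_s . \tag{3}$$

The rates $\alpha_s>0$ are arbitrary. For $\alpha_s=1$, Eq. (3) is the standard replicator dynamics with all $2^n$ buyer strategies, restricted to the invariant set on which responses to different scores are independent. We return to the unrestricted dynamics after Proposition 4.

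Buyers are playing best replies when $h_s>0$ implies $w_s=w_-$ and $h_s<0$ implies $w_s=w_+$. Equivalently,

$$h(x,w)\cdot(\tilde w-w)\ge0\quad\text{for all }\tilde w\in W. \tag{4}$$

A *Nash equilibrium* is a pair $(x,w)$ that satisfies Eq. (4) and in which every type present maximizes $P_i(w)$. It is *cooperative* if an honest type is present. Otherwise every $h_s$ is negative, so $b_s=\epsilon$ for all $s$ and only the most profitable cheater remains. We call this the uncooperative equilibrium.

Now imagine a planner who can dictate $w$ but not the sellers' choices. Let $\Pi(w)=\max_iP_i(w)$. We call $w$ a *contract* if an honest type attains this maximum. A contract is *locally optimal* if it is a local maximizer of $\Pi$ on the set of contracts, and *optimal* if it is a global maximizer.

For each honest type $j$, consider the linear program

$$\text{minimize }(Cw)_j\quad\text{subject to }w\in W\text{ and }(Cw)_i\ge(Cw)_j\text{ for all cheaters }i. \tag{5}$$

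This is an incentive problem of the kind studied in [2], with waiting times as penalties. We call $j$ *enforceable* if the program is feasible. The set of contracts is the union of the feasible sets over all honest $j$.

Write $\mathbf 1$ for a column of ones and $C_{JS}$ for the submatrix of $C$ with rows $J$ and columns $S$. The market is *generic* if the following hold.

- (G1) Every square submatrix of $[C,\mathbf 1]$ is nonsingular.
- (G2) For every proper subset $S$ of the scores, every set $J$ of $|S|+2$ types, and every choice of $w_s\in\{w_-,w_+\}$ for $s\notin S$, the matrix $[C_{JS},\mathbf 1,\sum_{s\notin S}w_sC_{Js}]$ is nonsingular.

These conditions exclude the zeros of finitely many nonzero polynomials in $C$. They hold on an open set of full measure and are preserved when types are removed.

**Proposition 2:** In a generic market, the following hold for all rates $\alpha_s>0$. Here "stable" means asymptotically stable under Eq. (3).

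1. There are finitely many Nash equilibria. Each is hyperbolic and has $m\neq0$. If it contains $k$ honest types, it has exactly $k-1$ unstable directions when $m>0$ and $k$ when $m<0$. All other rest points are unstable. Thus the stable states are the uncooperative equilibrium and the Nash equilibria with exactly one honest type and $m>0$. In the latter, the number of cheating types present equals the number of scores with $\epsilon<b_s<1-\epsilon$.

2. For each enforceable $j$, program (5) has a unique solution $w^j$ and unique multipliers $\lambda_i\ge0$ for the cheaters' constraints. Define $x^j$ by
$$x^j_j\propto\frac{1+\sum_i\lambda_i}{v_j},\qquad x^j_i\propto\frac{\lambda_i}{|v_i|}\quad\text{for cheaters }i, \tag{6}$$
with a common normalization and no other honest type. The stable cooperative equilibria are exactly the pairs $(x^j,w^j)$ such that $P_k(w^j)\le P_j(w^j)$ for every honest $k$.

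3. The map $(x,w)\mapsto w$ is a bijection from the stable cooperative equilibria to the locally optimal contracts.

4. A stable cooperative equilibrium exists if and only if a contract exists. In that case, some stable cooperative equilibrium implements an optimal contract.

In particular, the stable policies and the sellers' payoffs depend on the buyers' gains $v_i$ only through their signs.

The model of [9] has $u=(r,1)$ and $v=(r,-1)$, and the rows of $Q$ are $(1-\mu,\mu)$ and $(c_2,c_1)$. Program (5) is then feasible exactly when

$$r\ge\frac{\mu(1-\epsilon)+(1-\mu)\epsilon}{c_1(1-\epsilon)+c_2\epsilon},$$

which is the threshold obtained there. The mixture of discriminators and non-buyers discarded in [9] has $m<0$, so it has one unstable direction.

### Proof of Proposition 2

#### Supports

Let $(x,w)$ be a Nash equilibrium. Let $I$ be the support of $x$, let $P$ be the common payoff on $I$, and put

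$$S=\{s:w_-<w_s<w_+\},\qquad \beta=(v_ix_i)_{i\in I}.$$

Then $h_s=P\,\beta\cdot C_{Is}$ and $m=\beta\cdot\mathbf 1$. By (G1), $\beta$ is orthogonal to at most $|I|-1$ columns of $[C,\mathbf 1]$ restricted to the rows $I$. It is orthogonal to those in $S$, so $|I|\ge|S|+1$.

On the other hand, at most $|S|+1$ types earn $P$. If a set $J$ of $|S|+2$ types did, we would have

$$C_{JS}w_S+\sum_{s\notin S}w_sC_{Js}=P^{-1}\mathbf 1 .$$

This contradicts (G2), or (G1) if $S$ contains every score.

Therefore $|I|=|S|+1$, and every absent type earns less than $P$. Moreover, $\beta$ is orthogonal to no further column, so $m\ne0$ and $h_s\ne0$ for $s\notin S$. Finally, $C_{IS}$ has rank $|S|$ and its left kernel is spanned by $\beta$. Hence $w$ determines $x$.

#### Linear stability

The coordinates $x_i$ with $i\notin I$ and $b_s$ with $s\notin S$ split off from the Jacobian in block triangular form. Their eigenvalues are $P_i-P<0$ and $-\alpha_s(1-2\epsilon)w_s|h_s|<0$. At a rest point that is not Nash, one of the corresponding eigenvalues is positive.

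It remains to study the face on which only $x_I$ and $w_S$ vary. Write $\hat C=C_{IS}$, and for a perturbation $(\delta x,\delta w)$ within this face define

$$\xi=P\,\hat C^{\top}\mathrm{diag}(v_I)\,\delta x,\qquad M=P^2\,\hat C^{\top}\mathrm{diag}(\beta)\,\hat C .$$

If $\xi=0$, then $\mathrm{diag}(v_I)\delta x$ is a multiple of $\beta$, so $\delta x$ is a multiple of $x$. Because $\sum_i\delta x_i=0$, this forces $\delta x=0$. Both $\delta x$ and $\xi$ range over spaces of dimension $|S|$, so we may use $\xi$ as a coordinate.

Equation (1) gives $\delta P_i=-P^2(\hat C\delta w)_i$. Equation (2) then gives $\delta h_S=\xi-M\delta w$. The sellers' equation linearizes to

$$\delta\dot x_i=x_i\Big(\delta P_i-\sum_lx_l\,\delta P_l\Big).$$

The second term does not contribute to $\dot\xi$, because $\hat C^\top\beta=0$. Thus

$$\dot\xi=-PM\,\delta w,\qquad \delta\dot w=-K\xi+KM\,\delta w, \tag{7}$$

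where $K$ is diagonal with positive entries $\alpha_sw_s^3(b_s-\epsilon)(1-\epsilon-b_s)$. The characteristic polynomial of Eq. (7) is

$$\det\big(\zeta^2\,\mathrm{Id}-\zeta KM-PKM\big)=\prod_\nu(\zeta^2-\nu\zeta-P\nu),$$

where $\nu$ runs over the eigenvalues of $KM$.

The matrix $KM$ is similar to $K^{1/2}MK^{1/2}$. Its eigenvalues are therefore real, with the same signs as those of $M$. A negative $\nu$ gives two roots with negative real parts. A positive $\nu$ gives one positive root and one negative root.

To count the signs, consider the quadratic form $\Phi(z)=\sum_{i\in I}\beta_iz_i^2$. It is nondegenerate and has $k$ positive squares. The matrix $M/P^2$ represents its restriction to the range of $\hat C$, which is the hyperplane $\beta\cdot z=0$. This hyperplane is the $\Phi$-orthogonal complement of $\mathbf 1$, and $\Phi(\mathbf 1)=m\ne0$. By Sylvester's law of inertia, $M$ is nonsingular, with $k-1$ positive eigenvalues if $m>0$ and $k$ if $m<0$.

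Every Nash equilibrium is therefore hyperbolic and hence isolated. The set of Nash equilibria is compact, so it is finite. This proves statement 1.

#### Optimality

Suppose that $(x,w)$ is a Nash equilibrium with a single honest type $j$ and $m>0$. Put $\omega_i=v_ix_i/m$. These weights sum to 1, and only $\omega_j$ is positive. Because $C^\top\omega=h/(Pm)$, Eq. (4) gives

$$\sum_i\omega_i(C\tilde w)_i\ge\frac1P\quad\text{for all }\tilde w\in W. \tag{8}$$

If $\tilde w$ is feasible for program (5), the left-hand side is at most $(C\tilde w)_j$. Hence $w$ solves the program.

Conversely, let $w$ solve program (5). Linear programming duality provides multipliers $\lambda_i\ge0$ that vanish on slack constraints and for which $w$ minimizes

$$\Big(1+\sum_i\lambda_i\Big)(C\tilde w)_j-\sum_i\lambda_i(C\tilde w)_i$$

over $\tilde w\in W$. Define $x$ by Eq. (6). Then $m>0$, all types present earn $P_j(w)$, and $h$ is a positive multiple of the gradient of this linear function. Thus $(x,w)$ is a Nash equilibrium of the submarket consisting of $j$ and all cheaters.

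That submarket has finitely many equilibria, and the solution set of a linear program is convex. The solution $w^j$ is therefore unique. So are the multipliers, because $w$ determines $x$ and $\lambda_i=|v_i|x_i/m$. The pair is a Nash equilibrium of the whole market exactly when no other honest type earns more. Statement 2 now follows from statement 1.

At a stable equilibrium $(x^j,w^j)$, all other honest types earn strictly less than $j$. Every nearby contract is therefore feasible for program (5) and has $\Pi=P_j$. Hence $w^j$ is locally optimal.

Conversely, let $w$ be a locally optimal contract and let $j$ be an honest best reply to it. The feasible set of program (5) contains $w$ and consists of contracts. On this set $P_j\le\Pi$, with equality at $w$. Thus $w$ is a local, and hence global, solution of the program. No type earns more than $j$, so $(x^j,w)$ is stable. Because $w$ determines $x$, this proves statement 3.

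Statement 4 follows because the set of contracts is compact and $\Pi$ is continuous. ∎

### Attractive basin of the cooperative equilibrium

Proposition 2 is local. We obtain a global result when buyers play best replies, as they do in [11].

Let $\mathrm{BR}(x)$ be the set of policies satisfying Eq. (4). The vector $h$ is the gradient in $w$ of $\sum_iv_ix_i\log(Cw)_i$, so $\mathrm{BR}(x)$ contains the minimizers of this function on $W$. It is thus nonempty, and its graph is closed. A *trajectory* is an absolutely continuous solution of

$$\dot x_i=x_i(p_i-x\cdot p),\qquad p(t)\in\mathrm{conv}\{(P_i(w))_i:w\in\mathrm{BR}(x(t))\}, \tag{9}$$

for almost every $t\geq0$, with $p$ measurable. Trajectories exist from every initial state, because the right-hand side is upper semicontinuous with nonempty compact convex values [12].

Put $\Pi^j=P_j(w^j)$. We say that an honest type $k$ *invades* $j$ if $P_k(w^j)>\Pi^j$.

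**Proposition 3:** Suppose that the market is generic, every honest type is enforceable, and, of any two honest types, one invades the other. Then there is exactly one stable cooperative equilibrium $(x^*,w^*)$, and $w^*$ is the optimal contract. Every trajectory of Eq. (9) that starts with all $x_i>0$ and $m>0$ converges to $x^*$, and $\mathrm{BR}(x(t))$ converges to $\{w^*\}$.

The number of cheating types is unrestricted. With one honest type, the condition on pairs is empty.

Some condition on pairs is needed. Take two honest types with profit 1 that almost always receive scores 1 and 2, respectively. Add a cheater with profit $3/2$ who receives each score with probability $1/2$, and let $\epsilon<1/3$. The solution of program (5) for either honest type roughly halves the sales of the other. Nearby generic markets therefore have two stable cooperative equilibria.

### Proof of Proposition 3

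If $k$ invades $j$, then $w^j$ is feasible in the program for $k$, so $\Pi^k>\Pi^j$. We can therefore label the honest types $1,\dots,\ell$ so that $k$ invades $j$ exactly when $k>j$. Proposition 2 gives the first assertion, with $(x^*,w^*)=(x^\ell,w^\ell)$.

#### Two inequalities

Let $\omega^j_i=v_ix^j_i/m(x^j)$. We first claim that, for $w\in W$,

$$d_j(w):=\Pi^j-\sum_i\omega_i^jP_i(w)\ge0,\quad\text{with equality only at }w=w^j. \tag{10}$$

By Eq. (8), applied in the submarket of $j$ and the cheaters, $z=\sum_i\omega^j_i(Cw)_i$ is at least $1/\Pi^j$. The identity

$$(Cw)_j=\frac{z+\sum_{i\ne j}|\omega^j_i|(Cw)_i}{\omega^j_j}$$

is a convex combination. Convexity of $t\mapsto1/t$ therefore gives $\sum_i\omega^j_iP_i(w)\le1/z\le\Pi^j$.

Let $I$ and $S$ be the sets associated with $(x^j,w^j)$. Equality in the second inequality forces $w_s=w^j_s$ outside $S$, where $h_s\ne0$. Equality in both also forces $(Cw)_i=1/\Pi^j$ on $I$. Because $C_{IS}$ has rank $|S|$, we obtain $w=w^j$, which proves Eq. (10).

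Next, let $w\in\mathrm{BR}(x)$. Since $h\cdot w=m$, Eq. (4) with $\tilde w=w^j$ reads $\sum_iv_ix_iP_i(w)/P_i(w^j)\ge m$. This inequality is linear in the payoffs, so it holds for every $p$ allowed in Eq. (9). Rearranging gives

$$\sum_iv_ix_ip_i\ge\Pi^jm+\sum_ie^j_ix_ip_i,\qquad e^j_i=v_i\Big(1-\frac{\Pi^j}{P_i(w^j)}\Big). \tag{11}$$

Here $e^j_i=0$ on the support of $x^j$. We have $e^j_i>0$ for the remaining cheaters and for honest $i>j$. Only honest $i<j$ can give negative terms.

#### Lyapunov functions

All $p_i$ lie between positive constants $p_{\min}$ and $p_{\max}$, so every $x_i$ stays positive. Equation (11) with $j=1$ gives

$$\dot m\ge-p_{\max}m+\sum_ie^1_ix_ip_i\ge-p_{\max}m. \tag{12}$$

Thus $m$ stays positive. Consequently, the total frequency of honest types stays above a positive constant.

Define

$$R_j(x)=\sum_i\omega_i^j\log x_i-\log m(x).$$

Along the trajectory, write $d_j(t)=\Pi^j-\omega^j\cdot p(t)\ge0$. Equations (9) and (11) give

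$$\dot R_j=\omega^j\cdot p-\frac1m\sum_iv_ix_ip_i\le-d_j-\frac1m\sum_ie_i^jx_ip_i. \tag{13}$$

#### Elimination of honest types

We show by induction that $x_j$ decays exponentially for each $j<\ell$. Suppose that $x_k/m$ is integrable over time for all honest $k<j$, which is vacuous for $j=1$. By Eq. (13), $R_j+\int_0^td_j$ is bounded above. Also $R_j\ge\omega^j_j\log x_j-\text{const}$, because the other weights are nonpositive and $m$ is bounded above. Hence

$$\int_0^td_j\le\text{const}-\omega^j_j\log x_j(t). \tag{14}$$

The function $P_{j+1}-P_j$ is positive near $w^j$, and $d_j(w)$ is bounded away from zero elsewhere on $W$. There are therefore $\delta,L>0$ such that $P_{j+1}-P_j\ge\delta-Ld_j$ on $W$. This inequality passes to convex combinations. Integrating it gives

$$\log x_j(t)\le\log\frac{x_j(t)}{x_{j+1}(t)}\le\text{const}-\delta t+L\int_0^td_j .$$

Together with Eq. (14), this yields $(1+L\omega^j_j)\log x_j(t)\le\text{const}-\delta t$.

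Once this is known for $j=1$, the sum $x_2+\dots+x_\ell$ is eventually bounded away from zero. The first inequality in Eq. (12) then gives $\inf_tm>0$. Exponential decay of $x_j$ thus makes $x_j/m$ integrable, and the induction continues.

#### Convergence

It follows that $x_\ell$ is bounded away from zero, so $R_\ell$ is bounded below. Let $I$ be the support of $x^*$. By Eq. (13), $R_\ell$ converges, $d_\ell$ is integrable, and $x_i$ is integrable for every cheater outside $I$. These frequencies are Lipschitz in time, so they tend to zero.

Each term of $R_\ell$ is bounded below and their sum converges. Hence $m$ and all $x_i$ with $i\in I$ stay away from zero. Every limit point of the trajectory therefore has support $I$, positive $m$, and the same value of $R_\ell$.

Choose times $t_k\to\infty$ at which Eq. (9) holds and $d_\ell(t_k)\to0$. By Eq. (10), there are policies in $\mathrm{BR}(x(t_k))$ that converge to $w^*$. Any limit point of $x(t_k)$ therefore forms a Nash equilibrium with $w^*$, so it equals $x^*$. Thus $R_\ell\to R_\ell(x^*)$.

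Let $x$ be any limit point, and put $z_i=x_i/x_i^*$ for $i\in I$. Then $z=\sum_i\omega^\ell_iz_i=m(x)/m(x^*)$ is positive. As before, $z_\ell$ is a convex combination of $z$ and the other $z_i$. Concavity of the logarithm gives

$$R_\ell(x)-R_\ell(x^*)=\sum_{i\in I}\omega_i^\ell\log z_i-\log z\ge0,$$

with equality only if all $z_i$ are equal. Hence $x=x^*$.

Finally, Eq. (11) at $x^*$ gives $d_\ell(w)\le0$ for every $w\in\mathrm{BR}(x^*)$. Therefore $\mathrm{BR}(x^*)=\{w^*\}$, and the closed graph of $\mathrm{BR}$ gives convergence of the policies. ∎

### Accurate ratings

Suppose that ratings report the quality with small errors:

$$n=N,\qquad Q=\mathrm{Id}+\mu E, \tag{15}$$

where $E$ has positive off-diagonal entries and zero row sums.

**Corollary:** Suppose that the honest types have distinct profits and that $\epsilon u_i<(1-\epsilon)u_j$ for all cheaters $i$ and honest $j$. For all sufficiently small $\mu>0$ at which the market is generic, Proposition 3 applies. The surviving honest type is the one with the largest $u_j$, and the frequency of cheaters is $O(\mu)$.

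*Proof.* Uniformly in the policy, $P_i=u_ib_i+O(\mu)$. The policy that trusts only score $j$ shows that $j$ is enforceable and that $\Pi^j\to(1-\epsilon)u_j$.

A cheater $i$ present in $x^j$ earns $\Pi^j$, so $b_i>\epsilon$ and $h_i\ge0$. This gives $|\omega^j_i|C_{ii}\le\omega^j_jC_{ji}$, whence $|\omega^j_i|=O(\mu)\,\omega^j_j$. For honest $k\ne j$, it follows that

$$\sum_i\omega^j_iC_{ik}\ge\omega^j_j\big(\mu E_{jk}/u_j-O(\mu^2)\big)>0 .$$

Thus $b_k=1-\epsilon$ under $w^j$, and $k$ invades $j$ whenever $u_k>u_j$. ∎

In this setting, accurate ratings nearly eliminate cheating. They also select the acceptable quality that is most profitable to supply, however much buyers prefer another.

### Strategic sellers

A seller may build a good reputation and then exploit it. To allow for this, let row $Q_i$ be the distribution of the rating that follows a delivery of quality $i$. An *opportunist* is a finite automaton that chooses the quality at each sale, possibly at random, on the basis of its past qualities and ratings. We assume that its Markov chain has one recurrent class.

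We also compare the last-rating system with other uses of the same ratings. A *public system* has finitely many scores, seen by both sides and reachable from one another. At a sale, the new score is drawn from a distribution determined by the old score and the rating. In a *stationary equilibrium* of such a system, buyers play best replies and every seller maximizes the long-run payoff over all strategies.

The Fudenberg–Levine bound [3] takes the following form here:

$$U=\max\{u_j-Q_j\cdot t:\ j\text{ honest},\ t\in\mathbb R_+^n,\ u_j-Q_j\cdot t\ge u_i-Q_i\cdot t\text{ for all cheaters }i\}.$$

**Proposition 4:** Consider a generic market with the last-rating system.

1. After finitely many opportunists are added, every stable cooperative equilibrium remains a Nash equilibrium and is Lyapunov stable. All nearby orbits converge to Nash equilibria with the same policy and the same payoff for sellers.

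2. Suppose that the program defining $U$ is feasible, $U>0$, and $\epsilon$ is sufficiently small. Then the best stable cooperative equilibrium gives sellers exactly $(1-\epsilon)U$. No stationary equilibrium of any public system using the same ratings gives them more.

The upper bound and the sufficiency of one rating follow the ideas of [3,4]. The new point is that the bound is attained at a stable state of the population dynamics.

### Proof of Proposition 4

We use the following form of the principle of linearized stability [13]. Suppose that a smooth vector field has a $\kappa$-dimensional manifold of rest points through a given point, and that all but $\kappa$ eigenvalues there have negative real parts. Then the point is Lyapunov stable, and every nearby orbit converges to a point of the manifold.

Let $f_{si}$ be the fraction of an opportunist's sales that have score $s$ and quality $i$, and put $f_i=\sum_sf_{si}$. The score at a sale is the rating of the previous sale, so its distribution is $\sum_if_iQ_i$. As in Proposition 1, the opportunist's payoff $P_o$ satisfies

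$$\frac1{P_o(w)}=\frac{\sum_if_i\,Q_i\cdot w}{\sum_if_iu_i}=\sum_i\frac{f_iu_i}{\sum_lf_lu_l}\,\frac1{P_i(w)} .$$

Its contribution to $h_s$ is $x_oP_o\sum_if_{si}v_i/\sum_if_iu_i$.

At an equilibrium with support $I$ and payoff $P$, we therefore have $P_o\le P$. Equality holds exactly when the opportunist uses only qualities in $I$. Suppose that $\kappa$ of the added types are neutral in this sense. The Jacobian acquires the eigenvalues $P_o-P$, of which $\kappa$ are zero and the rest negative.

Fix $w$ and give the neutral opportunists small frequencies. The linear equations $h_S=0$ and $\sum x=1$ determine $x_I$ uniquely, by the invertibility of $\delta x\mapsto\xi$ shown above. This gives a $\kappa$-dimensional manifold of rest points. Those in the state space near the equilibrium are Nash, because the signs of $h_s$ outside $S$ persist. Statement 1 follows.

For statement 2, let $(j,t)$ attain $U$ and put $w_s=(1+t_s/U)/(1-\epsilon)$. This policy belongs to $W$ for small $\epsilon$. It gives

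$$P_i(w)=\frac{(1-\epsilon)U\,u_i}{U+Q_i\cdot t},$$

which equals $(1-\epsilon)U$ for $i=j$ and is no larger for cheaters. By Proposition 2, some stable cooperative equilibrium gives sellers at least $(1-\epsilon)U$.

Now take a stationary equilibrium of any public system, with payoff $P$ for sellers. A seller faces an irreducible Markov decision problem. Its average-reward optimality equation [14] provides a function $V$ on the scores such that

$$P=b_z\max_i\Big\{u_i+\sum_sQ_{is}\bar V(z,s)-V(z)\Big\}\quad\text{for every score }z .$$

Here $\bar V(z,s)$ is the expectation of $V$ after rating $s$ is received at score $z$. Optimal sellers use only maximizing qualities with positive long-run frequency.

Choose $z$ to maximize $V$, and put $t_s=V(z)-\bar V(z,s)\ge0$. If $b_z=\epsilon$, then $P\le\epsilon\max_iu_i$, which is at most $(1-\epsilon)U$ for small $\epsilon$. If $b_z>\epsilon$, buying at $z$ has nonnegative expected gain. Since $z$ has positive frequency, some honest quality is used there and hence attains the maximum. Again $P\le(1-\epsilon)U$.

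The equilibrium obtained from Proposition 2 is itself a stationary equilibrium. Indeed, the seller's problem has an optimal strategy that depends only on the score, and this strategy is an opportunist. The two bounds therefore coincide. ∎

The same stability principle applies to the replicator dynamics with all $2^n$ buyer strategies, in any generic market. Represent a stable equilibrium of Eq. (3) by the product distribution of buyers. Strategies that disagree with its policy outside $S$ earn strictly less.

Among the remaining $2^{|S|}$ strategies, payoffs are affine in $\sigma$, so the log-frequencies are conserved modulo affine functions of $\sigma$. These $2^{|S|}-1-|S|$ conserved quantities, together with $b_S$, are local coordinates. They contribute as many zero eigenvalues as the dimension of the manifold of rest points with the same $(x,b)$. The product equilibrium is thus Lyapunov stable, and $(x,b)$ returns to its equilibrium value along all nearby orbits.

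### General asymmetric games

Finally, consider any finite game in which the seller's fixed action $i$ and the buyer's action $a$ give payoffs $u_{ia}$ and $v_{ia}$. Ratings follow Eq. (15). When a buyer takes action $a$ against score $s$, the score is redrawn from $Q_i$ with probability $\rho_{sa}\in(0,1]$. In the trust game, $\rho_{sa}$ is the probability of a sale.

Let $y_{sa}$ be the frequency of action $a$ at score $s$, and put $\rho_s=\sum_ay_{sa}\rho_{sa}$. Type $i$ displays $s$ with probability $\pi_i(s)\propto Q_{is}/\rho_s$. The payoffs of type $i$ and of action $a$ at score $s$ are

$$P_i=\sum_{s,a}\pi_i(s)y_{sa}u_{ia},\qquad G_{sa}=\sum_ix_i\pi_i(s)v_{ia}.$$

Sellers follow the first equation in Eq. (3), and buyers follow $\dot y_{sa}=\alpha_sy_{sa}(G_{sa}-\sum_{a'}y_{sa'}G_{sa'})$.

We make three generic assumptions.

- The buyer has a unique best reply $a(i)$ to each $i$.
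- The payoff $u_{i,a(i)}$ has a unique maximum $u^*$, attained at $i=1$, and $u_{ia}\ne u^*$ for all $i\ne1$ and all $a$.
- For each $i\ne1$ and $t>0$, at most two actions maximize $v_{1a}+tv_{ia}$.

The pair $(1,a(1))$ is the *Stackelberg outcome*.

**Proposition 5:** Under these assumptions, suppose that $\rho_{sa}>\rho_{sa'}$ whenever $u_{sa}>u_{sa'}$. For all sufficiently small $\mu>0$, there is an asymptotically stable Nash equilibrium in which the Stackelberg outcome occurs with probability $1-O(\mu)$. If instead $\rho_{sa}$ does not depend on $a$, the outcome of every asymptotically stable state is a pure Nash equilibrium of the simultaneous-move game.

### Proof of Proposition 5

Let $T=\{i\neq1:u_{i,a(1)}>u^*\}$ be the set of tempting deviations. For $i\in T$, the maximizer of $v_{1a}+tv_{ia}$ changes from $a(1)$ to $a(i)$ as $t$ increases from 0 to infinity. Because $u_{i,a(i)}<u^*$, there is a point $t_i>0$ at which it switches from an action $a_i$ to an action $a_i'$ with

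$$u_{ia_i}>u^*>u_{ia_i'}.$$

Put $l_i=v_{ia_i'}-v_{ia_i}>0$. Then $v_{1a_i}-v_{1a_i'}=t_il_i$.

Consider the face on which only the types in $\{1\}\cup T$ occur and buyers play $a(1)$ at scores outside $T$. At score $i\in T$, they play $a_i$ with probability $y_i$ and $a'_i$ otherwise. Write

$$x_i=\mu\,\xi_ix_1,\qquad \phi_i(y_i)=\frac{E_{1i}\,\rho_{1,a(1)}}{y_i\rho_{ia_i}+(1-y_i)\rho_{ia_i'}}\qquad(i\in T).$$

The assumption on $\rho$ gives $\phi_i'<0$. To first order in $\mu$, score $i$ is held only by types 1 and $i$, so

$$G_{ia}=\mu(\phi_iv_{1a}+\xi_iv_{ia})+O(\mu^2).$$

The dynamics on the face are therefore

$$
\begin{aligned}
\dot\xi_i&=\xi_i\big[y_iu_{ia_i}+(1-y_i)u_{ia_i'}-u^*+O(\mu)\big],\\
\dot y_i&=\mu\alpha_il_i\,y_i(1-y_i)\big[t_i\phi_i(y_i)-\xi_i+O(\mu)\big].
\end{aligned}
\tag{16}
$$

Each remainder is $\mu$ times a smooth function, and the first bracket does not depend on $\xi$. At $\mu=0$, the brackets have a nondegenerate common zero with $0<y_i<1$ and $\xi_i>0$. The implicit function theorem gives a nearby rest point for small $\mu$.

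All strategies absent from the face earn strictly less at this point. An absent type $k$ earns $u_{k,a(1)}+O(\mu)$, and $u_{k,a(1)}<u^*$. At a score outside $T$, the buyers' payoffs are proportional to $v_{1a}$ to leading order. At $i\in T$, they are proportional to $v_{1a}+t_iv_{ia}$, whose only maximizers are $a_i$ and $a'_i$. The rest point is thus Nash, and its transversal eigenvalues are negative.

In the coordinates $(\delta\xi,\delta y/\sqrt\mu)$, the Jacobian of Eq. (16) is

$$\sqrt\mu\left[\begin{pmatrix}0&A\\-B&-\sqrt\mu\,\Gamma\end{pmatrix}+O(\mu)\right].$$

Here $A$, $B$, and $\Gamma$ are diagonal, with positive entries

$$A_i=\xi_i(u_{ia_i}-u_{ia'_i}),\qquad B_i=\alpha_il_iy_i(1-y_i),\qquad \Gamma_i=-B_it_i\phi_i'(y_i),$$

evaluated at $\mu=0$.

The displayed block matrix splits into $2\times2$ blocks. Their eigenvalues have real parts $-\sqrt\mu\,\Gamma_i/2$ and imaginary parts bounded away from zero. The matrix can therefore be diagonalized with a condition number that stays bounded as $\mu\to0$.

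By the Bauer–Fike theorem [15], every eigenvalue of a perturbed matrix lies within the condition number times the norm of the perturbation of some unperturbed eigenvalue. Each eigenvalue of the Jacobian thus has real part $-\mu\Gamma_i/2+O(\mu^{3/2})$ for some $i$, which is negative for small $\mu$. This proves the first assertion.

If $\rho_{sa}$ does not depend on $a$, the probabilities $\pi_i(s)$ are constants. We then have the replicator dynamics of a finite game between the seller and one player for each score. Its asymptotically stable states are strict equilibria [7]. The rest is Bagwell's argument [5]. The seller uses a single action $i$, and every score has positive probability. Buyers therefore play $a(i)$ at every score, and $i$ must be a best reply to $a(i)$. ∎

## Discussion

In a generic trust game with scores updated at sales, stable cooperation solves a contract problem that no participant is trying to solve. The cheaters make this possible. Their frequencies, weighted by the harm that they cause, equal the shadow prices of the incentive constraints up to normalization. At those frequencies, selfish buyers are just willing to impose the waiting times that a planner would choose.

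Equation (2) suggests why updating at sales matters. Buyers weight type $i$ by $x_iP_i$, which is proportional to $x_i+\dot x_i/\sum_lx_lP_l$. They therefore respond to an extrapolation of the seller population without making any forecast. Shamma and Arslan showed that adding such derivative terms to learning rules can stabilize mixed equilibria [16]. Here the reputation system supplies the term. It damps all perturbations exactly when the form $\Phi$ is negative on the relevant hyperplane. The resulting requirement of one positive square resembles Kingman's condition for a stable genetic polymorphism [17].

The selected contracts are optimal for sellers, and need not be optimal for buyers. Under the assumptions of the Corollary, accurate ratings lead to the most profitable acceptable quality. Coarser ratings can prevent this. If every quality other than a chosen honest one produces the same distribution of ratings, the most profitable cheater dominates all those other qualities. The chosen quality is then the only honest one that can occur in equilibrium.

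Our results have several limits. We have classified stable rest points, but have not excluded periodic or more complicated attractors of Eq. (3). Global convergence is proved only for best-replying buyers under the assumptions of Proposition 3. Robustness to opportunists is proved only for the last-rating system. As in [9], populations are infinite, reputations equilibrate quickly, and rating is costless. It remains open whether a similar variational principle holds when buyers must pay to rate.
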